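\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\title{Scheduling Indivisible Coflows with Few Migrations\\ in Identical Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An indivisible coflow sends all its data through one of $m$ identical network cores. It may be preempted, but it must resume on the same core, and the approximation ratios published for its total weighted completion time grow linearly with $m$. This paper asks what is gained if a coflow still occupies one core at a time but may migrate $\mu\geq 1$ times. Let each coflow use at most $g$ ports. When preemption is allowed at arbitrary times, we give a randomized algorithm with ratio $O(\min\{m,\,1+\frac{\log g}{\mu\log m}\})$, for arbitrary release times. For all $g$, $m$ and $\mu$, this is also the worst-case loss against unlimited migration, up to an absolute constant. When preemption and migration are confined to integer times, the same ratio holds with $\mu$ capped at $\lceil\sqrt{\log g/\log m}\,\rceil$, and it is tight against the standard linear relaxation. On networks with $N\leq m^{\kappa}$ servers per side, for fixed $\kappa$ and $\mu$, we prove matching NP-hardness. The best ratios there are $\Theta(1+\kappa/\mu)$ and $\Theta(1+\kappa/\mu+\sqrt{\kappa})$ in the two models. On such networks one migration per coflow therefore gives a constant ratio, whereas without migration every constant ratio is NP-hard to achieve.
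\end{abstract}

\section{Introduction}\label{sec:intro}
A data-parallel application usually cannot begin a stage of computation until all transfers from the previous stage have ended. A coflow~\cite{CS} collects these transfers into one object, which completes when its last flow does. A data center that runs several switching fabrics side by side is modeled as an identical parallel network. It has $m$ cores, and each core is a non-blocking switch between the same $N$ sources and $N$ destinations.

Chen~\cite{Chen22} studied the total weighted completion time in this network under two rules. The flows of a \emph{divisible} coflow may use different cores, and the ratio obtained is a constant. The flows of an \emph{indivisible} coflow must all use the same core, and the ratio obtained is $4m+1$.

Indivisibility combines two restrictions: a coflow uses only one core at any moment, and this core never changes. Chen's linear relaxation for indivisible coflows expresses only the first. The first restriction is also the only one that classical preemptive scheduling imposes, since there an interrupted job may resume on another machine. Moving a coflow is expensive, however, because all its endpoints must switch together. This suggests the question of this paper: \emph{how many times must an indivisible coflow be allowed to change its core for the schedule to come within a given factor of the relaxation?} We determine the trade-off up to absolute constants.

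\subsection{Related Work}
For a single core, Qiu \textit{et al.}~\cite{QSZ} gave the first constant ratio. Ahmadi \textit{et al.}~\cite{AKPY} and Shafiee and Ghaderi~\cite{SG} obtained $4$ without release times and $5$ with them. These ratios were lowered to $3.415$ and $4.36$ by Rohwedder and Schnaars~\cite{RS}, and to $2.77$ and $3.17$ by Cherniavskii \textit{et al.}~\cite{CFK}.

For identical parallel networks, Chen~\cite{Chen22} proved the ratios $6-\frac2m$ for divisible and $4m+1$ for indivisible coflows. Each is smaller by one when there are no release times. Later work treats faster algorithms~\cite{Chen23}, the makespan~\cite{CC23}, and divisible coflows on heterogeneous cores~\cite{Chen26}. Running the best single-core algorithm on one of the cores improves the constant in $4m+1$, but not the linear growth. We know of no earlier work that bounds the number of migrations of a coflow.

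Assigning indivisible coflows to cores is a form of vector scheduling~\cite{CK}, with one dimension for each port. In dimension $d$ that problem has ratio $O(\log d/\log\log d)$~\cite{HS,IKKP} and nearly matching hardness~\cite{San}. The rounding theorem of Harris and Srinivasan~\cite{HS} depends only on the sparsity of the vectors. Our results for zero migrations are adaptations of this work, and we include them as the baseline. For ordinary jobs with deadlines on identical machines, migration can be removed at the price of a constant factor more machines~\cite{KP}, and Megow and Zondervan~\cite{MZ} showed that this factor is two.

The benefit of one migration is an instance of the power of two choices~\cite{ABKU,SEK}, which has also been used in routing~\cite{Cole}. In those results the requests draw their candidates independently. Here all flows of a coflow share the same two draws, the flows have arbitrary sizes, and each flow needs a core that suits both of its ends.

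Several of our tools are borrowed. Geometric grouping by LP values is standard~\cite{HSSW,QSZ}. Redrawing a random part of a bad configuration is the partial resampling idea of~\cite{HS}, which builds on Moser and Tardos~\cite{MT}. We use it in an insert-and-erase procedure in the style of~\cite{GKM}. Asking for success in only a majority of attempts follows Upfal and Wigderson~\cite{UW}. Detecting density by non-backtracking walks, and counting such walks by the cycles they close, are familiar from~\cite{AHL,Bor}. The reduction from coloring through cliques is due to Chekuri and Khanna~\cite{CK}.

\subsection{Our Contributions}
Let $m\geq2$, and let $g\geq4$ bound the number of ports used by any one coflow. Define
\begin{equation}\label{eq:phi}
\Phi_0=\min\left\{m,\ \frac{\log g}{\log\log g}\right\},\qquad
\Phi_\mu=\min\left\{m,\ 1+\frac{\log g}{\mu\log m}\right\}\quad(\mu\geq1).
\end{equation}
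Our algorithms allow arbitrary release times. They are randomized, always meet their guarantees, and run in expected polynomial time.
\begin{itemize}
\item With preemption at arbitrary times and at most $\mu$ migrations per coflow, every coflow can be completed within $O(\Phi_\mu)$ times its LP completion time (Theorem~\ref{thm:main}). The bound does not depend on $N$ or on the number of coflows.
\item With preemption and migration at integer times only, the factor is $O(\Phi_{\mu^*})$, where $\mu^*=\min\{\mu,\lceil\sqrt{\log g/\log m}\,\rceil\}$. In this schedule no flow is split between cores (Theorem~\ref{thm:slot}).
\item Both factors are tight against the LP for all $g$, $m$ and $\mu$. With preemption at arbitrary times, the worst ratio between the optima with $\mu$ migrations and with unlimited migration is $\Theta(\Phi_\mu)$ (Theorem~\ref{thm:gap}).
\item For fixed $\kappa>0$ and $\mu\geq1$, on networks with $N\leq m^\kappa$, no polynomial-time algorithm improves on either ratio by more than an absolute constant unless $\mathrm{P}=\mathrm{NP}$. For $\mu=0$, the same assumption excludes every constant ratio on these networks (Theorem~\ref{thm:hard}).
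\end{itemize}
The main new step is Lemma~\ref{lem:count}(b), which handles two choices that are shared by all flows of a coflow.

\subsection{Organization}
Section~\ref{sec:prelim} defines the model. Sections~\ref{sec:alg} and~\ref{sec:slot} give the algorithms for continuous and slotted time. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:results} sets the ratios beside the earlier ones, and Section~\ref{sec:conclusion} lists open questions.

\section{Notation and Preliminaries}\label{sec:prelim}
There are $m\geq2$ cores and a set $\mathcal{P}$ of $2N$ ports, of which $N$ are inputs and $N$ are outputs. Every port has a link of rate one to every core. A coflow $k\in\mathcal{K}$ has a weight $w_k>0$, an integer release time $r_k\geq0$, and a nonempty set $E_k$ of flows. A flow $f=(i,j,k)$ carries a positive integer amount $d_f$ of data from input $i$ to output $j$, which we call its \emph{ends}. Let $L_{pk}$ be the total size of the flows of $k$ that have $p$ as an end.

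The \emph{width} of $k$ is the number of ports $p$ with $L_{pk}>0$. Throughout, $g\geq4$ is an upper bound on all widths, so $|E_k|\leq g^2/4$. One may always take $g=\max\{4,2N\}$.

A schedule places each coflow on exactly one core at each time. A change of core is a \emph{migration}. At each time, each core transmits at rate one a set of flows with pairwise disjoint ends, and these flows must belong to released coflows placed on that core. The completion time $C_k$ is the time at which all data of $k$ has been sent, and the cost of the schedule is $\sum_k w_kC_k$.

In a \emph{$\mu$-schedule}, every coflow migrates at most $\mu$ times. The case $\mu=0$ is indivisible scheduling in the sense of~\cite{Chen22}. Unless we say otherwise, time is \emph{continuous}, meaning that preemptions and migrations may occur at any moment. A schedule is \emph{slotted} if all starts, preemptions and migrations occur at integer times. The symbol $\log$ denotes the binary logarithm, and all hidden constants are absolute. Table~\ref{tab:notation} collects the notation.

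\begin{table}[ht]
\caption{Notation}\label{tab:notation}
\vspace{2mm}\centering
\begin{tabular}{||c|p{4.2in}||}
\hline $m$, $N$ & Number of cores; number of inputs and of outputs.\\
\hline $E_k$, $r_k$, $w_k$ & Flows, release time and weight of coflow $k$.\\
\hline $d_f$, $L_{pk}$ & Size of flow $f$; load of coflow $k$ at port $p$.\\
\hline $g$, $\mu$ & Bounds on the width and on the migrations of a coflow.\\
\hline $\OPT_\mu$, $\OPT_\infty$ & Optimal costs in continuous time, with at most $\mu$ and with arbitrarily many migrations per coflow.\\
\hline $\bar C_k$, $\LP$ & An optimal solution of (\ref{lp}) and its value.\\
\hline $\tilde C_k$ & Completion time of $k$ in the computed schedule.\\
\hline
\end{tabular}
\end{table}

We use the following classical result on preemptive open shops.

\begin{lem}[Gonzalez and Sahni~\cite{GS}]\label{lem:GS}
Rational demands that total at most $T$ at every port can be sent through one core within time $T$. The schedule is a sequence of matchings computable in polynomial time. If the demands are integers, the durations of the matchings can be taken to be integers.
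\end{lem}

\section{Approximation Algorithm for Continuous Time}\label{sec:alg}
We start from the relaxation of~\cite{Chen22} for indivisible coflows:
\begin{subequations}\label{lp}
\begin{align}
&\text{min} &&\sum_{k\in\mathcal{K}}w_kC_k && \tag{\ref{lp}}\\
&\text{s.t.} &&C_k\geq r_k+L_{pk}, &&\forall k\in\mathcal{K},\ \forall p\in\mathcal{P},\label{lp:a}\\
& &&\sum_{k\in S}L_{pk}C_k\geq\frac1{2m}\Bigl(\sum_{k\in S}L_{pk}^2+\Bigl(\sum_{k\in S}L_{pk}\Bigr)^2\Bigr), &&\forall S\subseteq\mathcal{K},\ \forall p\in\mathcal{P}.\label{lp:b}
\end{align}
\end{subequations}
The constraints (\ref{lp:b}) are Queyranne's inequalities for the processing times $L_{pk}/m$. They can be separated in polynomial time~\cite{Que}, so (\ref{lp}) can be solved in polynomial time.

\begin{lem}\label{lem:lp}
The completion times of every schedule satisfy (\ref{lp:a}) and (\ref{lp:b}), so $\LP\leq\OPT_\infty$. Moreover, $\sum_{k:\bar C_k\leq T}L_{pk}\leq2mT$ for every port $p$ and every $T\geq0$.
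\end{lem}
\begin{proof}
A coflow is on one core at a time, so it uses port $p$ at rate at most one. This gives (\ref{lp:a}). Port $p$ has total rate at most $m$. If $S$ is numbered in order of completion, then $mC_k\geq\sum_{k'\in S,\,k'\leq k}L_{pk'}$. Multiplying by $L_{pk}$ and summing gives (\ref{lp:b}). For the last claim, which is from~\cite{Chen22,HSSW}, take $S=\{k:\bar C_k\leq T\}$ in (\ref{lp:b}) to get $T\sum_{k\in S}L_{pk}\geq(\sum_{k\in S}L_{pk})^2/(2m)$.
\end{proof}

A \emph{unit batch} is a set $B$ of coflows with rational flow sizes and no release times such that
\begin{equation}\label{eq:batch}
L_{pk}\leq1\quad\text{for all $p$ and all $k\in B$},\qquad\qquad \sum_{k\in B}L_{pk}\leq m\quad\text{for all $p$}.
\end{equation}

\begin{lem}\label{lem:double}
Let $\Lambda$ be a positive integer. Suppose that we can compute a $\mu$-schedule of length at most $\Lambda$ for every unit batch of width at most $g$. Then we can compute a $\mu$-schedule for $\mathcal{K}$ with $\tilde C_k\leq8\Lambda\bar C_k$ for all $k$.
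\end{lem}
\begin{proof}
Since $\bar C_k\geq1$, the sets $\mathcal{K}_b=\{k:2^{b-1}<\bar C_k\leq2^b\}$ with $b\geq0$ partition $\mathcal{K}$. By (\ref{lp:a}) and Lemma~\ref{lem:lp}, dividing all sizes by $2^{b+1}$ turns $\mathcal{K}_b$ into a unit batch. Scale its schedule back and run it in the window $[2^{b+1}\Lambda,2^{b+2}\Lambda)$. Outside its window a coflow does not migrate. The windows are disjoint, and each $k\in\mathcal{K}_b$ has $r_k\leq2^b$ and $\tilde C_k\leq2^{b+2}\Lambda\leq8\Lambda\bar C_k$.
\end{proof}

It remains to schedule a unit batch $B$. The algorithm has positive integer parameters $z\in\{1,2\}$, $\rho$, $\ell$ and $\lambda$, which are set in Lemma~\ref{lem:param}. Its schedule has $2\rho-1$ \emph{rounds} of $z$ \emph{phases} each, and coflows migrate only between phases. The case to keep in mind is $z=2$, $\rho=1$. Every coflow then draws two cores and visits them in turn, and each flow selects the visit during which it is sent.

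\paragraph{Jams.}
Consider one round, and let $h(k,a)$ be the core of coflow $k$ in phase $a$. A \emph{node} is a triple $(p,h,a)$ of a port, a core and a phase. For each phase $a$, a flow $(i,j,k)$ has a \emph{route} that consists of the two nodes $(i,h(k,a),a)$ and $(j,h(k,a),a)$. The flow \emph{meets} the nodes on its $z$ routes.

A node is \emph{heavy} for a set $F$ of flows if the flows of $F$ that meet it have total size more than $\lambda$. The set $F$ is a \emph{jam} if every route of every flow of $F$ contains a node that is heavy for $F$. A union of jams is a jam. Hence every $F$ contains a unique largest jam $J(F)$, possibly empty, and $F\subseteq F'$ implies $J(F)\subseteq J(F')$.

\begin{lem}\label{lem:peel}
The set $J(F)$ can be computed in polynomial time. If it is empty, then in polynomial time each flow of $F$ can be assigned to one of its routes so that every node receives total size at most $\lambda$.
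\end{lem}
\begin{proof}
While some flow has a route on which no node is heavy for the current set, assign the flow to that route and delete it. The flows that remain form a jam. No flow of $J(F)$ is deleted, because the first such flow would still have a heavy node on each route. So exactly $J(F)$ remains.

Now fix a node, and consider the first time a flow is assigned to a route containing it. At that time the node is not heavy, and all flows that it will ever receive are still present.
\end{proof}

\paragraph{Witnesses.}
Put $a_s=1$ for all $s$ if $z=1$. If $z=2$, put $a_s=1$ for odd $s$ and $a_s=2$ for even $s$. Let $f$ be a flow of a coflow $k_0$. A \emph{witness} for $f$ is a sequence
\[
\omega=(p_0,f_1,p_1,\ldots,f_\ell,p_\ell)
\]
in which $p_0$ is an end of $f$, each $f_s$ is a flow of some coflow $k_s\in B$, and $p_{s-1}$ and $p_s$ are ends of $f_s$, possibly the same end. We also require the following.
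\begin{itemize}
\item If $z=1$, then $k_0,\ldots,k_\ell$ are distinct and $p_0=\cdots=p_\ell$.
\item If $z=2$, then $k_s\neq k_{s-1}$ for all $s$. Other repetitions are allowed.
\end{itemize}
This definition does not involve the cores. We say that $\omega$ \emph{holds} if
\begin{equation}\label{eq:hold}
h(k_{s-1},a_s)=h(k_s,a_s)\qquad\text{for }s=1,\ldots,\ell.
\end{equation}
Let $P(\omega)$ be the probability of (\ref{eq:hold}) when all cores are independent and uniform. Put $\lambda'=\lambda-\ell$ if $z=1$ and $\lambda'=\lambda-1$ if $z=2$. Our parameters will make $\lambda'$ positive. Define
\[
Q(\omega)=\prod_{s=1}^{\ell}\frac{d_{f_s}}{\lambda'}.
\]

If $f$ lies in a jam $J$, we \emph{sample a witness from $J$} as follows. Here ``heavy'' means heavy for $J$. Let $p_0$ be an end of $f$ for which $(p_0,h(k_0,1),1)$ is heavy. At the start of step $s$, the node $(p_{s-1},h(k_{s-1},a_s),a_s)$ is heavy. Among the flows of $J$ that meet this node and whose coflow is allowed as $k_s$, choose $f_s$ with probability proportional to its size. Then let $p_s$ be an end of $f_s$ for which $(p_s,h(k_s,a_{s+1}),a_{s+1})$ is heavy. Such an end exists because $J$ is a jam. If $z=1$, we take $p_s=p_0$.

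Each step excludes at most $\ell$ coflows if $z=1$, and one coflow if $z=2$. By (\ref{eq:batch}), the eligible flows therefore have total size more than $\lambda'$. Consequently,
\begin{equation}\label{eq:sample}
\text{the sampled witness holds, and it equals any given $\omega$ with probability at most $Q(\omega)$.}
\end{equation}

\paragraph{The algorithm.}
Algorithm~\ref{alg} inserts the coflows one at a time and keeps a jam-free set $F_q$ of flows for each round $q$. A coflow is accepted if each of its flows avoids the jam in a majority of the rounds. Otherwise the algorithm samples witnesses and evicts the coflows on them. All choices that are not random follow a fixed tie-breaking rule.

\begin{algorithm}[ht]
\caption{insert-and-evict-scheduling}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a unit batch $B$ and parameters $z,\rho,\ell,\lambda$
\STATE $U=B$, and $F_q=\emptyset$ for $q=1,\ldots,2\rho-1$
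\WHILE{$U\neq\emptyset$}
 \STATE let $k$ be the coflow of smallest index in $U$
 \STATE draw a new uniform core for $k$ in every phase of every round, independently
 \STATE for every round $q$, compute $J_q=J(F_q\cup E_k)$ with the cores of round $q$
 \IF{every flow of $E_k$ lies in fewer than $\rho$ of the sets $J_q$}
  \STATE (\emph{success}) add $E_k\setminus J_q$ to $F_q$ for every $q$, and remove $k$ from $U$
 \ELSE
  \STATE (\emph{failure}) take $f\in E_k$ and a set $Z$ of $\rho$ rounds with $f\in J_q$ for all $q\in Z$
  \STATE for each $q\in Z$ independently, sample a witness $\omega_q$ for $f$ from $J_q$
  \STATE for $k$ and every coflow on these witnesses: delete its flows from all sets $F_q$, discard all its cores, and put it in $U$
 \ENDIF
\ENDWHILE
\STATE for every round $q$, assign the flows of $F_q$ to routes by Lemma~\ref{lem:peel}
\STATE for every flow $f$, take $\rho$ rounds $q$ with $f\in F_q$, and in each of them put the amount $d_f/\rho$ on the route assigned to $f$
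\STATE run the phases one after another, applying Lemma~\ref{lem:GS} to each core in each phase
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
We first show that the witnesses have small total weight. For $z=2$ the difficulty is that a witness may return to earlier coflows, and then its later equations need not lower its probability. We show that there are few ways to return for free unless many earlier returns have each cost a factor $1/m$.

\begin{lem}\label{lem:count}
For every flow $f$, the sum of $P(\omega)Q(\omega)$ over all witnesses $\omega$ for $f$ is at most $2\theta^{-\ell}$ in each of the following cases:
\begin{enumerate}
\item[(a)] $z=1$, $\lambda=2\ell$ and $\theta=\ell$;
\item[(b)] $z=2$, $\ln m\leq\ell\leq\sqrt m$, $\lambda\geq1+512\,\ell/\ln m$ and $\theta=64$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix one of the two choices of $p_0$, and let $W=\sum_\omega P(\omega)\prod_s d_{f_s}$, where the sum is over the witnesses that start with $p_0$. It suffices to prove $W\leq(\lambda'/\theta)^\ell$.

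In case (a) the coflows are distinct, so $P(\omega)=m^{-\ell}$. The flows at $p_0$ have total size at most $m$. Hence $W\leq1=(\lambda'/\theta)^\ell$.

In case (b), regard the $h(k,a)$ as variables and impose the equations (\ref{eq:hold}) in order. Step $s$ is of one of three kinds:
\begin{itemize}
\item \emph{fresh}, if $k_s\notin\{k_0,\ldots,k_{s-1}\}$;
\item \emph{closing}, if it is not fresh and its equation does not follow from the earlier equations;
\item \emph{free}, if its equation follows from the earlier equations.
\end{itemize}
The equations partition the variables into classes that are forced to be equal. A fresh or closing step merges two classes and contributes a factor $1/m$ to $P(\omega)$. A free step contributes the factor $1$.

\emph{Claim.} If the first $s-1$ steps include exactly $\gamma$ closing steps, then at most $2\gamma$ choices of $k_s$ make step $s$ free.

Let $\nu$ be the number of distinct coflows among $k_0,\ldots,k_{s-1}$. Their $2\nu$ variables form exactly $\nu+1-\gamma$ classes. Indeed, we start with one coflow and two classes, a fresh step adds one coflow and one class, and a closing step removes one class.

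The variables of $k_u$ are $h(k_u,a_u)$ and $h(k_u,a_{u+1})$. For $1\leq u\leq s-1$ the first occurs in equation $u$, and for $0\leq u\leq s-2$ the second occurs in equation $u+1$. Every equation joins two different variables, because consecutive coflows differ. So only $h(k_0,2)$ and $h(k_{s-1},a_s)$ can be alone in their classes.

Let $X$ be the class of $h(k_{s-1},a_s)$. Of the other $\nu-\gamma$ classes, all but at most one have at least two members. Therefore
\[
|X|\leq2\nu-\bigl(2(\nu-\gamma)-1\bigr)=2\gamma+1.
\]
Step $s$ is free only if $h(k_s,a_s)$ is a member of $X$ other than $h(k_{s-1},a_s)$. This proves the claim.

Now fix the set of positions of the closing steps, and let $\gamma$ be its size. Given any first $s-1$ steps that agree with this set, we sum over the choices of $(f_s,p_s)$ the size $d_{f_s}$ times the factor that step $s$ contributes to $P(\omega)$. Each $f_s$ allows two choices of $p_s$. By (\ref{eq:batch}), the flows at $p_{s-1}$ have total size at most $m$, and those of any one coflow have total size at most $1$. Thus the fresh choices sum to at most $2$. The closing choices involve at most $\ell$ coflows and sum to at most $2\ell/m$. By the claim, the free choices sum to at most $4\gamma$. Summing from the last step to the first, and using $\ell\leq\sqrt m$, we obtain
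\[
W\leq\sum_{\gamma=0}^{\ell}\binom{\ell}{\gamma}\Bigl(\frac{2\ell}{m}\Bigr)^{\gamma}(2+4\gamma)^{\ell-\gamma}
\leq4^\ell\max_{\gamma\geq0}\,(1+2\gamma)^\ell m^{-\gamma/2}.
\]
Substitute $y=1+2\gamma$. The maximum of $y^\ell m^{-y/4}$ over $y>0$ is $(4\ell/(e\ln m))^\ell$, and $m^{1/4}\leq e^{\ell/4}$ since $\ell\geq\ln m$. Hence
\[
W\leq4^\ell m^{1/4}\Bigl(\frac{4\ell}{e\ln m}\Bigr)^{\ell}
\leq\Bigl(\frac{16\,e^{-3/4}\,\ell}{\ln m}\Bigr)^{\ell}
\leq\Bigl(\frac{8\ell}{\ln m}\Bigr)^{\ell}
\leq\Bigl(\frac{\lambda'}{64}\Bigr)^{\ell}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:correct}
If Algorithm~\ref{alg} stops, it returns a schedule for $B$ of length at most $4\lambda$, in which every coflow migrates at most $z(2\rho-1)-1$ times.
\end{lem}
\begin{proof}
The loop maintains $J(F_q)=\emptyset$ for all $q$. Deleting flows preserves this. Suppose that a success replaces $F_q$ by $F_q'=F_q\cup(E_k\setminus J_q)$. Then $J(F_q')\subseteq J_q\cap F_q'\subseteq F_q$. So $J(F_q')$ is a jam inside $F_q$, and it is empty.

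The loop also maintains that every flow of a coflow outside $U$ lies in at least $(2\rho-1)-(\rho-1)=\rho$ of the sets $F_q$. The last three lines are therefore well defined and send all the data. By Lemma~\ref{lem:peel}, each port of each core carries at most $\lambda/\rho$ in each phase. There are $z(2\rho-1)\leq4\rho$ phases, and by Lemma~\ref{lem:GS} each lasts at most $\lambda/\rho$.
\end{proof}

\begin{lem}\label{lem:time}
Assume case (a) or (b) of Lemma~\ref{lem:count}, and assume
\begin{equation}\label{eq:cond}
(\theta/32)^{\ell\rho}\geq g^2.
\end{equation}
Then the expected number of iterations of Algorithm~\ref{alg} is at most $2|B|+1$.
\end{lem}
\begin{proof}
Keep a record with one entry per iteration. The entry is the word ``success'', or the tuple $(f,Z,(\omega_q)_{q\in Z})$ of a failure. A success has weight $1$, and a failure has weight $\prod_{q\in Z}P(\omega_q)Q(\omega_q)$. For a fixed coflow $k$, Lemma~\ref{lem:count} and (\ref{eq:cond}) bound the total weight of all possible failure entries by
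\begin{equation}\label{eq:beta}
\frac{g^2}{4}\cdot2^{2\rho-1}\cdot\bigl(2\theta^{-\ell}\bigr)^{\rho}
\leq\frac18\cdot8^{\rho}\cdot32^{-\ell\rho}\leq4^{-(\ell\rho+1)}.
\end{equation}

Fix a sequence $\sigma$ of $\tau$ entries with which the record can begin. We show that it does so with probability at most the product of the weights in $\sigma$. Generate in advance, for each coflow, an infinite list of independent \emph{draws}. A draw specifies a core for every phase of every round, and the algorithm reads the next draw of $k$ whenever it tries to insert $k$. The sequence $\sigma$ determines $U$ at each iteration. It therefore determines which coflow is tried, and which position in each list is in use.

A failure entry can occur only if each of its witnesses $\omega_q$ holds for the round-$q$ cores of the draws in use. Different rounds use different cores of a draw, and these are independent. Every draw that a failure entry refers to is discarded in that iteration, so different failure entries refer to disjoint sets of draws. Thus all witnesses in $\sigma$ hold with probability exactly $\prod P(\omega)$, where the product runs over these witnesses. Once the lists are fixed, only the sampling of witnesses is random. By (\ref{eq:sample}), it produces the witnesses of $\sigma$ with probability at most $\prod Q(\omega)$. This gives the asserted bound.

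Suppose that $\sigma$ contains $\varphi$ failures. Each failure adds at most $\ell\rho$ coflows to $U$, and each success removes one. So $\tau-\varphi\leq|B|+\varphi\ell\rho$, that is, $\varphi(\ell\rho+1)\geq\tau-|B|$. Fix the positions of the failures, and sum over the entries from the last to the first. The coflow tried in an iteration is determined by the earlier entries, so (\ref{eq:beta}) bounds the sum by $4^{-\varphi(\ell\rho+1)}\leq4^{|B|-\tau}$. There are at most $2^\tau$ choices of positions. Hence the algorithm makes at least $\tau$ iterations with probability at most $2^{2|B|-\tau}$. Summing over $\tau>2|B|$ completes the proof.
\end{proof}

\begin{lem}\label{lem:param}
For every $\mu\geq0$, a $\mu$-schedule of length $O(\Phi_\mu)$ for a unit batch can be computed in expected polynomial time.
\end{lem}
\begin{proof}
If $m<16$ or $\Phi_\mu=m$, send the whole batch through one core. By Lemma~\ref{lem:GS} this takes time at most $m=O(\Phi_\mu)$. Otherwise $m\geq16$, and $\Phi_\mu$ equals the second term of its minimum in (\ref{eq:phi}). Put
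\[
\rho=\begin{cases}1&\text{if }\mu=0,\\ \min\{\lceil\mu/4\rceil,\lceil\log g\rceil\}&\text{if }\mu\geq1,\end{cases}
\qquad\qquad x=\frac{2\log g}{\rho}.
\]
For $\mu\geq1$ we have $x\leq\max\{8\log g/\mu,\,2\}$, and so $1+x/\log m=O(\Phi_\mu)$.

Suppose first that $\mu\geq1$ and $x+1\leq\sqrt m$. Take $z=2$, $\ell=\lceil\max\{\ln m,x\}\rceil$ and $\lambda=1+\lceil512\,\ell/\ln m\rceil$. Since $1+\ln m\leq\sqrt m$ for $m\geq16$, case (b) of Lemma~\ref{lem:count} applies. Condition (\ref{eq:cond}) holds because $2^{\ell\rho}\geq2^{x\rho}=g^2$. Also $\lambda=O(1+x/\log m)$.

In the remaining cases take $z=1$, let $\ell$ be the least integer with $\ell\geq64$ and $(\ell/32)^\ell\geq2^x$, and put $\lambda=2\ell$. Case (a) applies, (\ref{eq:cond}) holds, and $\lambda=O(1+x/\log(x+2))$. If $\mu=0$, this is $O(\log g/\log\log g)$. If $\mu\geq1$, then $x+1>\sqrt m$, and it is $O(1+x/\log m)$.

Thus $\lambda=O(\Phi_\mu)$ in every case. By Lemma~\ref{lem:correct}, there are no migrations if $\mu=0$, and at most $4\rho-3\leq\mu$ per coflow otherwise. An iteration takes expected polynomial time, and Lemma~\ref{lem:time} bounds the number of iterations.
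\end{proof}

Combining Lemmas~\ref{lem:lp}, \ref{lem:double} and~\ref{lem:param} gives the main upper bound.

\begin{thm}\label{thm:main}
For every $\mu\geq0$ and arbitrary release times, a continuous-time $\mu$-schedule with $\tilde C_k=O(\Phi_\mu)\,\bar C_k$ for all $k$ can be computed in expected polynomial time. Its cost is $O(\Phi_\mu)\,\LP$, and hence $O(\Phi_\mu)\,\OPT_\infty$.
\end{thm}

\section{Approximation Algorithm for Slotted Time}\label{sec:slot}
When $\rho>1$, Algorithm~\ref{alg} cuts flows into pieces that need not be whole data units. We remove the cuts with the following rounding theorem.

\begin{lem}[Karp \textit{et al.}~\cite{KLR}]\label{lem:KLR}
Let $A$ be a rational matrix and let $\Delta>0$. Suppose that in every column the positive entries sum to at most $\Delta$ and the negative entries sum to at least $-\Delta$. Given a rational vector $\xi$, one can round each coordinate up or down in polynomial time so that the resulting integer vector $\hat\xi$ satisfies $(A\hat\xi)_i<(A\xi)_i+\Delta$ in every row $i$.
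\end{lem}

Rounding lengthens each phase by a constant, so it pays to limit the number of phases. Put
\[
\eta=\sqrt{\log g/\log m},\qquad\qquad\mu^*=\min\{\mu,\lceil\eta\rceil\}.
\]
The algorithm is that of Section~\ref{sec:alg} with budget $\mu^*$, except that each flow is rounded to a single phase before the phases are run.

\subsection{Analysis}
\begin{lem}\label{lem:round}
For a unit batch, one can compute in expected polynomial time a $\mu^*$-schedule of length $O(\Phi_{\mu^*})$ in which each flow is sent entirely within one phase.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:param} with budget $\mu^*$. If it uses the single-core schedule, which we regard as one phase, we are done. Otherwise there are at most $\mu^*+1$ phases, and each flow $f$ is spread equally over $\rho$ routes.

Create a column for each such pair of a flow and a route, and give its coordinate of $\xi$ the value $1/\rho$. Create a row for each node of each round, and a row for each flow. The column has the entry $d_f\leq1$ in the rows of the two nodes of the route, and the entry $-2$ in the row of $f$. Apply Lemma~\ref{lem:KLR} with $\Delta=2$. The row of $f$ had value $-2$, so it stays negative, and at least one route of $f$ is rounded to $1$. Send all of $f$ on one such route.

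Every node now carries at most $\lambda/\rho+2$. The total length is thus at most $4\lambda+2(\mu^*+1)$, where $\lambda=O(\Phi_{\mu^*})$. If $\mu^*=0$, this is the required bound. If $\mu^*\geq1$, then $\mu^*\leq\eta+1$ gives
\[
\Phi_{\mu^*}=1+\frac{\eta^2}{\mu^*}\geq1+\frac{\eta^2}{\eta+1}\geq\eta\geq\mu^*-1,
\]
so the second term is also $O(\Phi_{\mu^*})$.
\end{proof}

After the scaling in Lemma~\ref{lem:double} is undone, every phase consists of whole flows of integer size. Lemma~\ref{lem:GS} then gives matchings of integer duration, and the windows start at integer times. This proves the following theorem.

\begin{thm}\label{thm:slot}
For every $\mu\geq0$ and arbitrary release times, a slotted $\mu$-schedule with $\tilde C_k=O(\Phi_{\mu^*})\,\bar C_k$ for all $k$ can be computed in expected polynomial time. Every flow is sent entirely through one core. In particular, one migration per coflow gives the ratio $O(\min\{m,\,1+\log g/\log m\})$.
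\end{thm}

\section{Lower Bounds}\label{sec:lower}
All our instances come from hypergraphs. For a hypergraph $H$ without isolated vertices, the instance $I(H)$ has one coflow for each vertex, with weight $1$ and release time $0$. Each hyperedge $A$ has its own input and output, and every vertex of $A$ has a flow of size $1$ between them. Thus $N$ is the number of hyperedges. If all hyperedges have at most $m$ vertices, then setting every $C_k=1$ is feasible for (\ref{lp}), because $|S|\geq(|S|+|S|^2)/(2m)$ whenever $|S|\leq m$.

The next lemma expresses that there are few essentially different ways to migrate $\mu$ times.

\begin{lem}\label{lem:sig}
Let $\mu\geq1$, $2\leq t\leq m$ and $0<T<t/2$. In a schedule for $I(H)$, let $X$ be a set of coflows that complete by time $T$ and migrate at most $\mu$ times before $T$. Then $X$ can be partitioned in polynomial time into at most $m^{6\mu}$ classes, none of which contains a hyperedge of size $t$.
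\end{lem}
\begin{proof}
Cut $[0,T)$ into $\mu t$ cells of equal length. Add dummy migrations in the last cell, from a core to itself, so that every coflow of $X$ has exactly $\mu$ migrations. The \emph{signature} of a coflow lists the $\mu+1$ cores that it visits and the $\mu$ cells in which it migrates, both in order. Since $e(t+1)\leq e(m+1)\leq m^4$, the number of signatures is at most
\[
m^{\mu+1}\binom{\mu t+\mu-1}{\mu}\leq m^{2\mu}\bigl(e(t+1)\bigr)^{\mu}\leq m^{6\mu}.
\]
Partition $X$ by signature, and suppose that a class contains a hyperedge $A$ of size $t$. During a cell not listed in the signature, all coflows of $A$ are on the same core, so the input of $A$ sends at rate at most $1$. During the at most $\mu$ listed cells it sends at rate at most $t$. By time $T$ it has sent at most $T+\mu t\cdot T/(\mu t)=2T<t$ units. This contradicts the completion of all $t$ coflows of $A$.
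\end{proof}

\subsection{The Price of Limited Migration}
\begin{lem}\label{lem:gap}
For all $g\geq4$, $m\geq2$ and $\mu\geq0$, there is an instance with $2N\leq g$ on which every $\mu$-schedule costs $\Omega(\Phi_\mu)\,\LP$. There is also one on which every slotted $\mu$-schedule costs $\Omega(\Phi_{\mu^*})\,\LP$.
\end{lem}
\begin{proof}
Each construction below uses an integer $t\geq2$. If its rule gives no such $t$, then the claimed factor is bounded by a constant and a single unit flow serves as the instance. Otherwise $t$ is at least a constant fraction of the claimed factor. We write $n$ for the number of coflows.

Let $\mu=0$. Take the largest $t\leq m$ with $(4et)^t\leq g/2$. Form $4t^2$ groups of $\lfloor m/t\rfloor$ vertices each, and let the hyperedges be all unions of $t$ groups. Then $N=\binom{4t^2}{t}\leq g/2$, $n\geq2tm$ and $\LP\leq n$. Any $t$ coflows share a port, so each core completes fewer than $t$ coflows before time $t$. At least half of the coflows therefore have $C_k\geq t$.

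Let $\mu\geq1$. Take
\[
t=\min\left\{m,\ \left\lfloor\frac{\log(g/2)}{8\mu\log m}\right\rfloor\right\},\qquad\qquad n=2t\,m^{6\mu}\leq m^{8\mu},
\]
and let $H$ be the complete $t$-uniform hypergraph on $n$ vertices. Then $N\leq n^t\leq g/2$ and $\LP\leq n$. Every class in Lemma~\ref{lem:sig} has fewer than $t$ members. So fewer than $n/2$ coflows complete before time $t/2$, and the cost is at least $nt/4$.

For slotted schedules, only the case $\mu>\mu^*=\lceil\eta\rceil$ remains. Use the last construction with budget $\mu^*$. Then $t\leq\eta^2/\mu^*\leq\mu^*$. Before a time $T<t/2$, a slotted schedule can migrate a coflow at most $T\leq\mu^*$ times. Lemma~\ref{lem:sig} applies with budget $\mu^*$, and the cost is again at least $nt/4$.
\end{proof}

\begin{thm}\label{thm:gap}
Let $g\geq4$, $m\geq2$ and $\mu\geq0$. Over all instances with $m$ cores and width at most $g$,
\[
\sup\frac{\OPT_\mu}{\LP}=\Theta(\Phi_\mu)\qquad\text{and}\qquad\sup\frac{\OPT_\mu}{\OPT_\infty}=\Theta(\Phi_\mu).
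\]
The worst ratio between the cost of an optimal slotted $\mu$-schedule and $\LP$ is $\Theta(\Phi_{\mu^*})$.
\end{thm}
\begin{proof}
The ratios to $\LP$ follow from Theorems~\ref{thm:main} and~\ref{thm:slot} and Lemma~\ref{lem:gap}. Theorem~\ref{thm:main} with budget $\lceil\log g\rceil$ gives $\OPT_\infty=O(\LP)$, and Lemma~\ref{lem:lp} gives $\LP\leq\OPT_\infty$.
\end{proof}

\subsection{Hardness of Approximation}
Zuckerman~\cite{Zuc} proved that for every $\varepsilon>0$ it is NP-hard to approximate the chromatic number $\chi(G)$ of an $n$-vertex graph within $n^{1-\varepsilon}$. We need the following consequence, whose argument is that of~\cite{CK}.

\begin{lem}\label{lem:color}
Fix $t\geq2$ and $\delta>0$. Suppose that a polynomial-time algorithm, given any graph with $n$ vertices, $n$ large enough, and $\chi(G)\leq n^\delta$, finds at least $\sqrt n$ vertices that span no $t$-clique. Then $\mathrm{P}=\mathrm{NP}$.
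\end{lem}
\begin{proof}
In a graph with $\nu$ vertices and no $t$-clique, an independent set of size at least $\frac12\nu^{1/(t-1)}$ can be found in polynomial time. This is clear for $t=2$. For $t>2$, if some vertex has degree at least $\nu^{(t-2)/(t-1)}$, apply induction to its neighborhood. Otherwise the greedy algorithm finds such a set.

Let $\chi(G)\leq n^{\delta/2}$. While at least $\sqrt n$ vertices remain, the assumed algorithm applies to the remaining graph, and we can remove an independent set of size at least $\frac12n^{1/(4(t-1))}$. This colors $G$ with at most $2n^{1-1/(4(t-1))}+\sqrt n$ colors. If $\chi(G)>n^{\delta/2}$, the procedure may fail, and then we give each vertex its own color. In this case every proper coloring is within a factor $n^{1-\delta/2}$ of optimal. So $\chi(G)$ is approximated within $n^{1-\varepsilon}$ for some fixed $\varepsilon>0$.
\end{proof}

\begin{thm}\label{thm:hard}
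Fix $\kappa>0$. Consider instances with $N\leq m^\kappa$, unit weights, unit flow sizes and zero release times. Unless $\mathrm{P}=\mathrm{NP}$, there is no polynomial-time $\alpha$-approximation algorithm, for constant $\alpha$, in any of the following cases:
\begin{enumerate}
\item[(i)] $\mu=0$ and $\alpha$ is arbitrary, in continuous or slotted time;
\item[(ii)] $\mu\geq1$ is fixed and $\alpha<\frac14\lfloor\kappa/(13\mu)\rfloor$, in continuous or slotted time;
\item[(iii)] time is slotted, the migration budget is arbitrary, and $\alpha<\frac14\lfloor\kappa/(13\lceil\sqrt\kappa\,\rceil)\rfloor$.
\end{enumerate}
\end{thm}
\begin{proof}
We may assume $\alpha\geq1$. Given a graph $G$ with $n$ vertices and a constant $t\geq2$, let the hyperedges of $H$ be the $t$-cliques and the single vertices of $G$. Then $N\leq n^t$. In each case we turn an $\alpha$-approximation into the algorithm of Lemma~\ref{lem:color}. Throughout, $n$ is large.

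For (ii), put $t=\lfloor\kappa/(13\mu)\rfloor$ and $m=\lceil n^{1/(13\mu)}\rceil$. Then $N\leq m^\kappa$, $t\leq m$ and $m^{6\mu}\leq\sqrt n/2$. Suppose that $\chi(G)\leq n^{1/(13\mu)}$. Placing each color class on its own core completes every coflow of $I(H)$ at time $1$, by a slotted schedule without migration. An $\alpha$-approximate schedule therefore completes at least $n/2$ coflows by time $T=2\alpha<t/2$. Lemma~\ref{lem:sig} yields a class of at least $n/(2m^{6\mu})\geq\sqrt n$ vertices that span no $t$-clique.

For (iii), use the same construction with $\lceil\sqrt\kappa\,\rceil$ in place of $\mu$. Then $T<t\leq\sqrt\kappa$, so a slotted schedule migrates each coflow at most $\lceil\sqrt\kappa\,\rceil$ times before $T$. The argument for (ii) applies unchanged.

For (i), take an integer $t>2\alpha$, and put $c=\lceil n^{1/3}\rceil$, $y=\lceil n^{t/\kappa}\rceil$ and $m=cy$. Replace each vertex of $H$ by $y$ copies, each lying in all hyperedges of the original vertex. We still have $N\leq n^t\leq m^\kappa$. Suppose that $\chi(G)\leq n^{1/3}$. Using one core for each pair of a color and a copy number completes all $ny$ coflows at time $1$. So in an $\alpha$-approximate $0$-schedule, some core completes at least $ny/(2m)=n/(2c)$ coflows by time $2\alpha<t$. No $t$ of these coflows share a port. Hence they include fewer than $t$ copies of any vertex, and their original vertices span no $t$-clique. There are at least $n/(2ct)\geq\sqrt n$ such vertices.
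\end{proof}

The same reductions exclude randomized algorithms of our kind, which always meet their guarantee and run in expected polynomial time, unless $\mathrm{NP}=\mathrm{ZPP}$.

\section{Results and Discussion}\label{sec:results}
Table~\ref{tab:results} compares the guarantees. All entries of its middle column are measured against the same relaxation (\ref{lp}). When $N\leq m^\kappa$, we may take $g=\max\{4,2N\}$, so that $\eta^2\leq\kappa+2$. The last column then follows from Theorems~\ref{thm:main}, \ref{thm:slot} and~\ref{thm:hard}.

\begin{table}[ht]
\caption{Ratios for coflows that occupy one core at a time, with $\eta^2=\log g/\log m$. The last column is for fixed $\kappa$ and $\mu$, and it assumes $\mathrm{NP}\neq\mathrm{ZPP}$.}\label{tab:results}
\vspace{2mm}\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||l|c|c||}
\hline Migrations & Ratio to $\LP$ & Best ratio for $N\leq m^\kappa$\\
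\hline none, as analyzed in~\cite{Chen22} & at most $4m+1$ & --\\
\hline none (compare~\cite{CK,HS}) & $\Theta(\min\{m,\log g/\log\log g\})$ & no constant\\
\hline one, in either model & $\Theta(\min\{m,1+\eta^2\})$ & $\Theta(1+\kappa)$\\
\hline $\mu\geq1$, continuous & $\Theta(\min\{m,1+\eta^2/\mu\})$ & $\Theta(1+\kappa/\mu)$\\
\hline $\mu\geq1$, slotted & $\Theta(\min\{m,1+\eta^2/\mu+\eta\})$ & $\Theta(1+\kappa/\mu+\sqrt\kappa)$\\
\hline
\end{tabular}
\end{table}

The first migration differs in kind from the later ones. Without it, the worst-case loss stays of order $\log g/\log\log g$ however large $m$ becomes. With it, the loss is constant as soon as $m$ is at least a fixed power of the width, whatever the size of the network. The schedule that achieves this is slotted, sends each flow through one core, and moves each coflow through at most two cores in succession. Further migrations divide the term $\eta^2$ by $\mu$. In slotted time this improvement stops at about $\eta$ migrations.

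The comparison with~\cite{Chen22} is asymptotic. Our constants are large and have not been optimized, so $4m+1$ remains the smaller guarantee when there are few cores.

\section{Concluding Remarks}\label{sec:conclusion}
The standard relaxation for indivisible coflows is within a constant factor of the continuous-time optimum with unlimited migration. Restricting each coflow to $\mu$ migrations costs a factor $\Theta(\Phi_\mu)$ in the worst case, and a schedule within this factor can be found efficiently.

Three questions remain open. The first is whether a deterministic algorithm attains the same bounds. The second is whether the hardness results extend to the range where $m$ is smaller than every fixed power of $N$; there we prove tightness only against the relaxation and, in continuous time, against unlimited migration. The third is the best constant that one migration achieves when $m\geq N$.

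\end{document}
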